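\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\reg}{reg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Lower Bound on the Duality Gap of Regularized Approaches\\ for Constrained Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Context}

A common way to make a Machine Learning (ML) model satisfy $m$ constraints is to add their violation indices to the loss and then tune the multipliers. This replaces a constrained problem PC with a family of regularized problems PR:
\begin{align}
  \mathbf{PC}(\theta):\ &\ \argmin_{h\in H}\{L(h)\mid C(h)\le n\theta\}\\
  \mathbf{PR}(\lambda):\ &\ \argmin_{h\in H}\Phi_\lambda(h)\qquad\text{with: }\Phi_\lambda(h)=L(h)+\lambda^\top C(h),\quad\lambda\ge0
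\end{align}
In this note $h$ is a binary classifier, $L$ counts its errors on $n$ examples, and $C$ is a vector of $m$ violation indices. For instance, the index
\begin{equation}
  C(h)=\Big|\sum_{i=1}^n h(x_i)-\frac n2\Big| \label{eq:balance}
\end{equation}
asks for balanced predictions. The mismatch between the two formulations is measured by the \emph{duality gap}, which we take to be $+\infty$ if PC is infeasible:
\begin{equation}
  G(\theta)=\min\{L(h)\mid C(h)\le n\theta\}-\sup_{\lambda\ge0}\Big(\min_h\Phi_\lambda(h)-n\lambda^\top\theta\Big)
\end{equation}

Lombardi, Baldo, Borghesi and Milano \cite{lbbm} study the procedure \textsc{pr4pc}, which solves PR for all multipliers and keeps the best feasible result. They show by example that a constrained optimum can be unattainable (see also \cite{everett,ramirez}). They leave open how severe the issue is for a given model and regularizer.

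We show that, \emph{when labels are noisy, the issue affects every model class of finite VC dimension, at almost all thresholds where the constraints are binding}. Under assumptions stated below, for a random threshold and up to logarithmic factors:
\begin{itemize}
\item The gap is at least $n^{1/3}$. More precisely, $\Pr[G(\theta)\le\tau]$ is at most $(\tau/n^{1/3})^{2m}$ for all $\tau\ge1$ (Theorem~\ref{thm:gap}).
\item Whatever the multipliers, any model that solves PR to within $n^{1/3}$ is off by $n^{-1/3}$ in test error or in constraint violation. Solving PC achieves $n^{-1/2}$ (Theorem~\ref{thm:rate}).
\item One example matches both lower bounds (Theorem~\ref{thm:tight}).
\end{itemize}
These are not minimax statements. They hold for each class and each distribution, even if the population problem is convex and has no gap.

General results on the gap are mostly upper bounds, e.g.\ for separable problems \cite{aubin} or for rich parametrizations \cite{chamon}. Randomized mixtures of regularized solutions are known to reach the rate $n^{-1/2}$ \cite{agarwal}. The closest results to ours concern the distance between a one-dimensional empirical process and its concave majorant, which corresponds to a threshold classifier with one constraint \cite{kw,groeneboom,durot}. The cube-root scale comes from that literature, and Kim and Pollard \cite{kim} established it for the minimizers of smooth parametric families. We are not aware of an earlier lower bound on the gap, or on the rate of tuned models, that applies to an arbitrary class.

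\section{Analysis}

We first fix the inputs and identify a model with its vector of predictions, so that $H\subseteq\{0,1\}^n$. Let $d$ be the Hamming distance. We assume throughout that:
\begin{description}
\item[(A1)] The labels $y_i$ are independent, with $\gamma\le\Pr[y_i=1]\le1-\gamma$ for a constant $\gamma\in(0,1/2)$.
\item[(A2)] $C$ depends on neither the labels nor $\theta$, and $\|C(h)-C(h')\|_\infty\le d(h,h')$.
\end{description}
Both regularizers used as examples in \cite{lbbm}, namely \eqref{eq:balance} and $\max(0,h_i-h_j)$, satisfy (A2). We call $h$ \emph{$\tau$-attainable with $\lambda$} if $\Phi_\lambda(h)\le\min\Phi_\lambda+\tau$.

To bound the gap from below it is not enough that PR has few distinct solutions, since the trade-off curve could be almost flat between them. We must control all $\tau$-attainable models, for large $\tau$. We do so by showing that a model that is likely to come close to winning is comparably likely to win outright.

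\paragraph{Near Ties vs Strict Wins}
An event on $\{0,1\}^n$ is \emph{increasing} if changing a $0$ to a $1$ preserves it. For a set $D$ of coordinates, let $z(D)=\sum_{i\in D}z_i$ and $\bar z(D)=z(D)-|D|/2$.

\begin{lemma}\label{lem:lo}
There is an absolute constant $A$ with the following property. Let $z$ be uniform on $\{0,1\}^n$ and let $M$ be an increasing event. Let $D_1,\dots,D_N$ be sets with $R\le|D_j|\le2R$, let $s_j=z(D_j)-b_j$ for integers $b_j$, and let $K_i=M\cap\{\min_js_j\ge i\}$. If $\ell\ge\max(A,\log(Nn))$ and $R\ge4A^2\ell^{10}$, then:
\begin{equation}
  \Pr[K_0]\le\exp\big(2A\ell^5/\sqrt R\big)\big(\Pr[K_1]+e^{-\ell}\big)
\end{equation}
\end{lemma}

The lemma is related to the bounds on the boundary of a polytope due to Nazarov \cite{nazarov} and to O'Donnell, Servedio and Tan \cite{ost}. Those bounds are additive. We need a multiplicative one, because we will sum it over all models. It plays the role that the winner gap \cite{beier} plays for continuous noise.

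\begin{proof}
Since $1/(1-\alpha)\le e^{2\alpha}$ for $0\le\alpha\le1/2$, it is enough to show that:
\begin{equation}
  \Pr[K_0\setminus K_1]\le\frac{A\ell^5}{\sqrt R}\Pr[K_0]+e^{-\ell} \label{eq:goal}
\end{equation}
We choose a small absolute constant $c_0$, and then $A$ large enough. Set:
\[
  k=\lceil3\ell\rceil,\qquad \Delta=c_0\sqrt{R/\ell},\qquad
  \kappa=\frac{\Delta^2}{Rk\ell}=\Theta(\ell^{-3}),\qquad
  p=\frac{\Delta^2}{32R\ell}=\Theta(\ell^{-2})
\]
For large $A$ we have $\Delta\ge6\ell$ and $p\kappa R\ge16(k+4)\ell$.

A \emph{chain} $\sigma=(j_1,j_2,\dots)$ is a sequence of at most $k$ indices in which each $D_{j_q}$ shares at most $\kappa R$ elements with the union of its predecessors. The other elements of $D_{j_q}$ form the \emph{block} $B_q$. The blocks are disjoint and have size between $R/2$ and $2R$. Let $U_\sigma$ be their union. There are at most $(N+1)^k\le e^{k\ell}$ chains.

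\emph{Step 1: long chains of nearly tight inequalities are rare.}
Let $\mathcal B$ be the event that all $s_j\ge0$ and some chain of length $k$ has $s_{j_q}\le\Delta$ for every $q$. We claim that $\Pr[\mathcal B]=O(e^{-3\ell})$.

Let $\mathcal T$ be the event that $|\bar z(D_j)|\le2\sqrt{R\ell}$ for all $j$, and $|\bar z(D_{j_q}\setminus B_q)|\le\Delta$ for all chains and all $q$. By Hoeffding's inequality, it fails with probability at most $2Ne^{-4\ell}+2e^{k\ell}e^{-2k\ell}=O(e^{-3\ell})$.

For a chain $\sigma$ of length $k$, put $\tilde s_q=s_{j_q}-\bar z(D_{j_q}\setminus B_q)$. This equals $z(B_q)$ plus a constant, so the \emph{score} $\sum_q\tilde s_q$ equals $z(U_\sigma)$ plus a constant. Let $E_\sigma$ be the event that $\sigma$ has the smallest score among chains of length $k$, with ties broken in a fixed order. Changing a $1$ to a $0$ inside $U_\sigma$ lowers the score of $\sigma$ by one and any other score by at most one, so it preserves $E_\sigma$. Hence the probability of $E_\sigma$, given the block sums $z(B_q)=\xi_q$, is non-increasing in each $\xi_q$. It follows that:
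\begin{equation}
  \Pr[E_\sigma,\ z(B_q)=\xi_q\ \forall q]\le\Pr[E_\sigma]\prod_{q=1}^k\frac{\Pr[z(B_q)=\xi_q]}{\Pr[z(B_q)\le\xi_q]} \label{eq:hazard}
\end{equation}

On $\mathcal B\cap\mathcal T\cap E_\sigma$ we have $\tilde s_q\ge-\Delta$ for all $q$, and $\sum_q\tilde s_q\le2k\Delta$. This leaves at most $\binom{\lfloor3k\Delta\rfloor+k}{k}\le(4e\Delta)^k$ possible vectors $\xi$. On the same event, $\xi_q\ge|B_q|/2-3\sqrt{R\ell}$. For an integer $u$ with $|B_q|/2-4\sqrt{R\ell}\le u\le|B_q|$ we have:
\[
  \frac{\Pr[z(B_q)=u-1]}{\Pr[z(B_q)=u]}=\frac{u}{|B_q|-u+1}\ge1-O\big(\sqrt{\ell/R}\big)
\]
So each of the $\lfloor\sqrt{R/\ell}\rfloor$ values just below $\xi_q$ has at least a constant fraction of the probability of $\xi_q$. Every factor of the product in \eqref{eq:hazard} is therefore $O(\sqrt{\ell/R})$. We obtain $\Pr[\mathcal B\cap\mathcal T\cap E_\sigma]\le O(c_0)^k\Pr[E_\sigma]\le e^{-k}\Pr[E_\sigma]$ for small $c_0$. The events $E_\sigma$ are disjoint, and summing over $\sigma$ proves the claim.

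\emph{Step 2: the tight inequalities can be located in advance.}
Let $F$ contain each coordinate with probability $p$, independently of the others and of $z$. Reveal $F$ and the bits outside $F$. This determines $s_j-\bar z(D_j\cap F)$, and we call $j$ \emph{alive} if that number is at most $\Delta/2$. Build a chain of alive indices greedily, until it has length $k$ or cannot be extended. Let $U$ be its union, which depends only on the revealed information.

Except with probability $O(e^{-3\ell})$, we have:
\begin{enumerate}
\item[(a)] $|\bar z(D_j\cap F)|\le\Delta/2$ and $|D_j\cap F|\le4pR$ for all $j$;
\item[(b)] $z(D_j\cap U_\sigma\cap F)\ge p\kappa R/4$ for all $j$ and all chains $\sigma$ with $|D_j\cap U_\sigma|>\kappa R$.
\end{enumerate}
Indeed, $\bar z(D_j\cap F)$ has variance at most $pR/2$, and Bernstein's inequality bounds each failure of the first condition by $2e^{-4\ell}$. Chernoff's bound gives $e^{-2pR/3}$ and $e^{-p\kappa R/16}$ for the other two, which suffices for the union bound.

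Suppose that (a) and (b) hold, that $z\in K_0\setminus K_1$, and that $z\notin\mathcal B$. Every alive index has $s_j\le\Delta$, so the greedy chain is shorter than $k$ and cannot be extended. Some index has $s_j=0$. It is alive, so $|D_j\cap U|>\kappa R$. By (b), there are at least $p\kappa R/4$ coordinates in $U\cap F$ at which changing a $1$ to a $0$ leaves $K_0$.

\emph{Step 3: there are few such coordinates on average.}
Let $P$ be their number if $z\in K_0$, and $0$ otherwise. Given the revealed information, the bits in $F$ are uniform and $K_0$ is increasing in them. Pairing points that differ only in coordinate $i\in U\cap F$ shows that the conditional probability that $P$ counts $i$ equals the conditional mean of $\one_{K_0}(2z_i-1)$. Hence $\E P=\E[\one_{K_0}\,2\bar z(U\cap F)]$.

By (a) and Hoeffding's inequality, applied conditionally, $\bar z(U\cap F)\le\sqrt{2\ell|U\cap F|}\le\sqrt{8kpR\ell}$ except with probability $O(e^{-3\ell})$. We always have $2\bar z(U\cap F)\le n\le e^\ell$. With Steps 1 and 2, this gives:
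\[
  \frac{p\kappa R}{4}\Big(\Pr[K_0\setminus K_1]-O(e^{-3\ell})\Big)\le\E P\le2\sqrt{8kpR\ell}\,\Pr[K_0]+O(e^{-2\ell})
\]
Since $\sqrt{k\ell/p}\,/\kappa=O(\ell^5)$ and $\ell\ge A$, we obtain \eqref{eq:goal}.
\end{proof}

\paragraph{Nearly Attainable Models}
We can now confine the violation vectors of all $\tau$-attainable models to a small set. Let $\ell=\log(n|H|)$.

\begin{theorem}\label{thm:cover}
Let $\tau,\Lambda\ge0$. Cut $\mathbb R^m$ into cubic \emph{cells} of side $Q=A_1(1+\tau)^2\ell^{10}$, where $A_1$ is a large constant depending on $\gamma$. Call a cell \emph{occupied} if it contains $C(h)$ for a model $h$ that is $\tau$-attainable with some $\lambda\in[0,\Lambda]^m$. Then:
\begin{equation}
  \E[\text{number of occupied cells}]=O\big((n\ell^{10})^{m/3}\big)
\end{equation}
where the implied constant depends only on $m$, $\gamma$ and $\Lambda$.
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Let $S=(n/\ell^5)^{2/3}$ and $t=S/n$. Then $t\sqrt S=\ell^{-5}$, and the bound to be proved is $O(t^{-m})$. It is trivial if $Q\ge S$, because $C(H)$ lies in a cube of side $n$. So let $Q<S$ and put $\tau'=\tau+mtQ$. Then:
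\begin{equation}
  1+\tau'=O(\sqrt Q/\ell^5)\qquad\text{and}\qquad\tau'=O(tS) \label{eq:scales}
\end{equation}
Cover $[0,\Lambda]^m$ with $O(t^{-m})$ grid cubes $I$ of side $t$, and fix a point $\lambda_I$ in each. Cut $\mathbb R^m$ a second time, into cubes $J$ of side $S$.

\emph{Reduction to fair coins.}
By (A1), we can generate each label as a fair coin with probability $2\gamma$, and from some other distribution otherwise. By Chernoff's bound, any two models with $d(h,h')\ge Q$ differ on at least $\gamma\,d(h,h')$ fair coordinates, except with total probability $|H|^2e^{-\gamma Q/4}$. The exception adds at most $|H|^3e^{-\gamma Q/4}\le1$ to the expectation. We condition on a set of fair coordinates with this property, and on all the other labels.

\emph{One representative per cell.}
Let $M_{h,I}$ be the event that both of the following hold:
\begin{itemize}
\item $h$ is the first minimizer of $\Phi_{\lambda_I}$, in a fixed order, among the models whose violation vector lies in the cell of $C(h)$;
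\item $h$ is $\tau'$-attainable with some $\lambda\in I$.
\end{itemize}
Suppose a cell is occupied by $h'$ with $\lambda\in I$, and let $h$ be the first minimizer of $\Phi_{\lambda_I}$ in that cell. Then $\Phi_\lambda(h)\le\Phi_\lambda(h')+mtQ$, so $M_{h,I}$ holds. It is therefore enough to bound $\sum_{h,I}\Pr[M_{h,I}]$.

\emph{From near ties to strict wins.}
Fix $h$ and $I$. A \emph{rival} is a model $h'$ such that $d(h,h')\ge Q$ and $C(h')$ lies in the same cube $J$ as $C(h)$. Let $M^+_{h,I}$ be the event that $M_{h,I}$ holds and $\Phi_{\lambda_I}(h')>\Phi_{\lambda_I}(h)$ for all rivals. We claim that:
\begin{equation}
  \Pr[M_{h,I}]=O\big(\Pr[M^+_{h,I}]+1/|H|\big) \label{eq:win}
\end{equation}
On the fair coordinates, let $z_i=1$ if $y_i=h_i$ and $z_i=0$ otherwise. For any $h'$ and $\lambda$, the difference $\Phi_\lambda(h')-\Phi_\lambda(h)$ equals $2z(D_{h'})$ plus a constant, where $D_{h'}$ is the set of fair coordinates on which $h$ and $h'$ differ. In particular, $M_{h,I}$ is increasing in $z$.

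For a rival, write the difference at $\lambda_I$ as $2(z(D_{h'})-a)$, and put $s_{h'}=z(D_{h'})-\lfloor a\rfloor$. The difference is positive iff $s_{h'}\ge1$. Group the rivals by the power of two $R$ such that $R\le|D_{h'}|<2R$. Then $R\ge\gamma Q/2\ge4A^2\ell^{10}$ and $d(h,h')\le2R/\gamma$. On $M_{h,I}$, (A2) shows that the difference is at least $-\tau'-mt\min(S,d(h,h'))$. Hence $s_{h'}\ge1-g_R$ for a positive integer:
\[
  g_R=O\big(1+\tau'+t\min(S,R)\big)
\]
For each group in turn, apply Lemma~\ref{lem:lo} $g_R$ times, raising the lower bound on its variables $s_{h'}$ by one each time. The conditions already imposed on earlier groups are increasing, and become part of the event $M$. By \eqref{eq:scales} and two geometric sums, the logarithm of the total factor is:
\[
  \sum_R\frac{2A\ell^5g_R}{\sqrt R}=O\Big(\ell^5\,\frac{1+\tau'}{\sqrt Q}+\ell^5\,t\sqrt S\Big)=O(1)
\]
There are $O(n)$ applications, so the additive terms sum to $O(ne^{-\ell})=O(1/|H|)$. This proves \eqref{eq:win}.

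\emph{Counting strict wins.}
It remains to show that, for any labels, only $O(t^{-m})$ events $M^+_{h,I}$ hold. Fix $I$ and $J$, and consider the models with $C(h)\in J$ for which $M^+_{h,I}$ holds. No two are rivals, since each would beat the other. Their violation vectors are thus within $Q$ of each other and lie in distinct cells, so there are at most $3^m$ of them.

For each pair $(I,J)$ that has such a model $h$, pick $\lambda\in I$ with which $h$ is $\tau'$-attainable, and put $u=\lambda/t$ and $w=C(h)/S$. Adding the attainability inequalities of two such choices gives $(\lambda-\lambda')^\top(C(h)-C(h'))\le2\tau'$. This is an approximate, joint form of the monotonicity discussed in \cite{lbbm}. By \eqref{eq:scales}, it implies:
\[
  \|u-u'\|_2^2+\|w-w'\|_2^2\le\|(u-w)-(u'-w')\|_2^2+O(1)
\]
as in Minty's parametrization of monotone relations \cite{minty}. Hence a unit cube contains the point $u-w$ for only $O(1)$ pairs $(I,J)$. All these points lie in a cube of side $O(1/t+n/S)=O(1/t)$, so there are $O(t^{-m})$ pairs.
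\end{proof}

\paragraph{Size of the Duality Gap}
Now let $H$ be a fixed class of finite VC dimension, with the usual measurability conditions. Let the examples be i.i.d.\ from a fixed distribution, with (A1) and (A2) holding given the inputs. Write $\err(h)$ for the test error. We make two further assumptions:
\begin{description}
\item[(A3)] There is a population violation vector $c(h)$ such that, with probability $1-O(n^{-m})$, all $h\in H$ satisfy:
\begin{equation}
  |L(h)/n-\err(h)|+\|C(h)/n-c(h)\|_\infty\le\varepsilon_n=O\big(\sqrt{\log n/n}\big) \label{eq:unif}
\end{equation}
\item[(A4)] Let $v(\theta)=\inf\{\err(h)\mid c(h)\le\theta\}$. There are a cube $\Theta$ of positive volume and constants $\beta,\delta>0$ such that $v$ is finite on $\Theta^+=\Theta+[-\delta,\delta]^m$, and for all $\theta'\le\theta$ in $\Theta^+$:
\begin{equation}
  \beta\|\theta-\theta'\|_1\le v(\theta')-v(\theta)\le\|\theta-\theta'\|_1/\beta
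\end{equation}
\end{description}
For balance indices, (A3) is the Vapnik--Chervonenkis inequality \cite{dgl}. Assumption (A4) says that each constraint is binding and has a finite price. It requires neither convexity nor its failure.

Let $\theta$ be uniform in $\Theta$ and independent of the data. From now on, constants may depend on everything except $n$, $\tau$ and the radius $\rho$ below. Sauer's lemma gives $\ell=O(\log n)$. We apply Theorem~\ref{thm:cover} given the inputs, with $\Lambda=2/\delta$. The probability that some $h$ with $\|C(h)-n\theta\|_\infty\le\rho$ is $\tau$-attainable with some $\lambda\in[0,\Lambda]^m$ is then:
\begin{equation}
  O\left(\Big(\frac{\big((1+\tau)^2\log^{10}n+\rho\big)\log^{10/3}n}{n^{2/3}}\Big)^m\right) \label{eq:hit}
\end{equation}

\begin{theorem}\label{thm:gap}
Under (A1)--(A4), for every $\tau\ge0$:
\begin{equation}
  \Pr[G(\theta)\le\tau]=O\left(\Big(\frac{(1+\tau)\log^{20/3}n}{n^{1/3}}\Big)^{2m}\right)
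\end{equation}
In particular, $G(\theta)>n^{1/3}/\log^7n$ with probability tending to one.
\end{theorem}

\begin{proof}
We may assume that $n$ is large, that $\tau\le n^{1/3}$, and that \eqref{eq:unif} holds. Suppose that $G(\theta)\le\tau$, and let $h^*$ solve PC. Some $\lambda\ge0$ then satisfies:
\begin{equation}
  L(h^*)\le L(h)+\lambda^\top(C(h)-n\theta)+\tau+1\qquad\forall h\in H \label{eq:dual}
\end{equation}
We have $L(h^*)/n\ge v(\theta+\varepsilon_n\one)-\varepsilon_n=v(\theta)-o(1)$. For $\theta'\in\Theta^+$, substitute in \eqref{eq:dual} a model that nearly attains $v(\theta')$. This gives:
\[
  v(\theta)\le v(\theta')+\lambda^\top(\theta'-\theta)+\varepsilon_n\|\lambda\|_1+o(1)
\]
Taking $\theta'=\theta-\delta\one$ yields $\|\lambda\|_1\le2/\delta$. Increasing only the $j$-th threshold by $\delta$ then yields $\lambda_j\ge\beta/2$. Now rewrite \eqref{eq:dual} as:
\[
  \big(\Phi_\lambda(h^*)-\min\Phi_\lambda\big)+\lambda^\top\big(n\theta-C(h^*)\big)\le\tau+1
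\]
The first term and all entries of $n\theta-C(h^*)$ are non-negative. So $h^*$ is $(\tau+1)$-attainable with $\lambda$, and $\|C(h^*)-n\theta\|_\infty\le2(\tau+1)/\beta$. The result follows from \eqref{eq:hit}.
\end{proof}

\paragraph{Accuracy of Tuned Models}
The cost in accuracy is much larger than the gap itself. We measure it through the \emph{regret}:
\[
  \reg(h)=\max\Big\{\err(h)-v(\theta),\ \max_j\,(c_j(h)-\theta_j)\Big\}
\]

\begin{theorem}\label{thm:rate}
Let $\tau_n=n^{1/3}/\log^7n$ and $r_n=n^{-1/3}/\log^4n$. Under (A1)--(A4), with probability tending to one:
\begin{enumerate}
\item[(i)] PC is feasible, and all its optima have regret $O(\sqrt{\log n/n})$;
\item[(ii)] every model that is $\tau_n$-attainable with some $\lambda\ge0$ has regret greater than $r_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume \eqref{eq:unif}. A model that nearly attains $v(\theta-\varepsilon_n\one)$ is feasible for PC. So an optimum $h^*$ has $\err(h^*)\le v(\theta)+O(\varepsilon_n)$ and $c(h^*)\le\theta+\varepsilon_n\one$, which proves (i).

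For (ii), let $h$ be $\tau_n$-attainable with $\lambda$, and suppose that $\reg(h)\le r_n$. Put $\theta^+=\theta+r_n\one$, and let $\theta'$ be the componentwise maximum of $c(h)$ and $\theta-\delta\one$. Then $\theta'\le\theta^+$, both lie in $\Theta^+$, and:
\[
  v(\theta')\le\err(h)\le v(\theta)+r_n\le v(\theta^+)+O(r_n)
\]
By (A4), $\|\theta^+-\theta'\|_1=O(r_n)$. For large $n$ this forces $\theta'=c(h)$, and so $\|C(h)-n\theta\|_\infty=O(nr_n)$.

Next, take $h_0$ with $c(h_0)\le\theta-\delta\one$. From $\Phi_\lambda(h)\le\Phi_\lambda(h_0)+\tau_n$ we get $(\delta-o(1))n\|\lambda\|_1\le n+\tau_n$, and so $\|\lambda\|_1\le2/\delta$. By \eqref{eq:hit} with $\rho=O(nr_n)$, such a model $h$ exists with probability $O(\log^{-2m/3}n)$.
\end{proof}

Together, (i) and (ii) show that \emph{no constrained optimum comes within $\tau_n$ of optimality in any regularized problem}. Moreover, any output of \textsc{pr4pc} is feasible on the sample, so its regret must come from its error. It makes at least $(1-o(1))\,n^{2/3}/\log^4n$ more training errors than the constrained optimum. Since (ii) covers all multipliers at once, neither a tie-breaking rule nor an unlimited validation set can improve the rate.

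\paragraph{Tightness}
The matching example is built from threshold classifiers, and its analysis follows the classical one-dimensional argument \cite{kw,kim}. An input is a pair $(j,u)$, uniform in $\{1,\dots,m\}\times[0,1]$, and $\Pr[y=1\mid j,u]=(3-u)/4$. The model $a\in[0,1]^m$ predicts $1$ iff $u\le a_j$. The index $C_j$ is \eqref{eq:balance} applied to the examples of group $j$. Then:
\[
  \err(a)=\text{const}+\sum_j\frac{(1-a_j)^2}{4m},\qquad c_j(a)=\frac{|a_j-1/2|}{m}
\]
On $\Theta=[0.1/m,0.4/m]^m$, the population optimum is $a(\theta)=\frac12\one+m\theta$. The function $v$ is strongly convex there, and (A1)--(A4) hold.

\begin{theorem}\label{thm:tight}
In this example, with probability $1-O(n^{-m})$, every $\theta\in\Theta$ has $G(\theta)=O(n^{1/3}\log^{2/3}n)$, and admits a multiplier vector for which all PR optima are feasible with regret $O((\log n/n)^{1/3})$. Moreover, for large $n$ and $\log^2n\le\tau\le n^{1/3}$:
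\begin{equation}
  \Pr[G(\theta)\le\tau]=\Omega\left(\Big(\frac{\tau}{n^{1/3}\log^{2/3}n}\Big)^{2m}\right)
\end{equation}
\end{theorem}

\begin{proof}
Apply Bernstein's inequality to the intervals with endpoints in $\frac1n\mathbb Z$, and extend to all intervals by inclusion. With probability $1-O(n^{-m})$, for every group, label and interval of length $w$, the number of examples is within $O(\sqrt{nw\log n}+\log n)$ of its mean. We assume this, and that the inputs are distinct. Put $\omega=(\log n/n)^{1/3}$.

Fix $a\in[0.55,0.95]^m$ and let $\lambda_j=(1-a_j)/2$. Let $\Psi\le\Phi_\lambda$ be obtained by dropping the absolute values in $C$. Its mean at $b$ is $n\|b-a\|_2^2/(4m)$ plus a constant. For all $b,b'$ we therefore have:
\begin{equation}
  \Psi(b')-\Psi(b)=\frac{n}{4m}\big(\|b'-a\|_2^2-\|b-a\|_2^2\big)+O\big(\sqrt{n\|b'-b\|_2\log n}+\log n\big) \label{eq:incr}
\end{equation}
Taking $b'=a$ shows that every minimizer $b$ of $\Psi$ is within $O(\omega)$ of $a$. In that region $\Psi=\Phi_\lambda$, so the two functions have the same minimizers.

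Choosing $a=a(\theta)-A_2\,\omega\one$, for a large constant $A_2$, makes these minimizers feasible with regret $O(\omega)$. Choosing $a=a(\theta)$ shows that each $\theta\in\Theta$ is within $O(\omega)$ of a point $C(b)/n$, with $b$ such a minimizer.

Now suppose that $\theta\in\Theta$ and $\|\theta-C(b)/n\|_\infty\le w$, where $\log n/n\le w=O(\omega)$. Move each $b_j$ past at most $nw+1$ examples, so as to reach a model $b'$ with $n\theta_j-1<C_j(b')\le n\theta_j$ for all $j$. Then $\|b'-b\|_2=O(w)$, and \eqref{eq:incr} gives:
\[
  G(\theta)\le\Phi_\lambda(b')-\Phi_\lambda(b)+m=O\big(n\omega w+\sqrt{nw\log n}\big)=O\big(\sqrt{nw\log n}\big)
\]
Taking $w$ of order $\omega$ bounds the gap on all of $\Theta$. Taking $w$ to be a small multiple of $\tau^2/(n\log n)$ gives $G(\theta)\le\tau$ within distance $w$ of each point $C(b)/n$. These points are $O(\omega)$-dense in $\Theta$, so their neighborhoods cover a fraction $\Omega((w/\omega)^m)$ of it.
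\end{proof}

For $\log^2n\le\tau\le n^{1/3}$, Theorem~\ref{thm:gap} is thus sharp up to logarithmic factors. So is the tolerance $\tau_n$ in Theorem~\ref{thm:rate}, since a constrained optimum is always $(G(\theta)+1)$-attainable.

\paragraph{Role of the Assumptions}
Noise and limited capacity are both needed. Consider the index \eqref{eq:balance}. If all labels are $1$ and $H$ consists of threshold classifiers, then $\lambda=1$ attains every constrained optimum. The same is true for arbitrary labels if $H=\{0,1\}^n$. Our results do not cover indices that depend on the labels (e.g.\ equalized odds) or on the threshold (e.g.\ $\max(0,C-n\theta)$). They also allow for a vanishing fraction of exceptional thresholds.

\section{Conclusions}

Unattainable constrained optima were known to exist in non-convex problems. We have shown that in classification with noisy labels they are \emph{the typical case for every class of finite VC dimension}, as long as the constraints are binding. Up to logarithmic factors, the duality gap is at least $n^{1/3}$ errors, and a single model obtained by tuning multipliers cannot converge faster than $n^{-1/3}$, whereas the constrained formulation achieves $n^{-1/2}$. The powers of $n$ and of the tolerance $\tau$ in our lower bounds are optimal. The powers of the logarithm are large and probably far from optimal, so the results are asymptotic. Reducing them, and treating label-dependent constraints, remain open.

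\end{document}
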